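\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cum}[1]{\langle #1\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\begin{document}
\title{Phase and Topology Estimation using End-User Voltage Magnitudes in Multi-Phase Power Distribution Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smart meter sits at the end of a distribution feeder, often on an unknown phase, and reports a voltage magnitude without an angle. This paper shows that such readings, together with measurements at the feeder head, determine an unbalanced radial grid in the linearized power flow model. A polynomial-time algorithm recovers the phase of every meter, the tree with its hidden junctions, and the impedance shared by any two meters on a phase. It uses no customer power data, and it tolerates any number of unmetered loads and arbitrarily correlated Gaussian disturbances. The only edges that it contracts are of a kind that even voltage and current phasors at all customers cannot detect. The method rests on a cubic identity of radial power flow and requires non-Gaussian loads, such as those produced by random switching. Some such requirement is necessary: under Gaussian loads, exponentially many trees can produce the same distribution of readings. Moments of order four are necessary and sufficient for the tree of a known phase, and moments of order six for its impedances. At noise level $\sigma$ the optimal sample sizes grow as $\sigma^8$ and $\sigma^{12}$.
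\end{abstract}
\begin{IEEEkeywords}
Distribution networks, Unbalanced three-phase, Smart meters, Hidden nodes, Cumulants, Sample complexity
\end{IEEEkeywords}

\section{Introduction}
A distribution feeder carries power from a substation to its customers over a tree of one-, two- and three-phase lines. Voltage control, load balancing and fault location require a model of this tree and the phase of each customer. Utility records of both are often wrong, so one would like to learn them from measurements.

Deka, Chertkov and Backhaus \cite{source} set the goal of learning a multi-phase feeder from voltages of the kind that smart meters capture. They proved that conditional independence tests on quartets of buses achieve it. Their tests, however, condition on three-phase voltage \emph{phasors} at \emph{internal} buses. A residential meter gives one \emph{magnitude}, on one phase, at a \emph{leaf}. Each customer thus adds two unknown signals, active and reactive power, and only one observation. Voltages no longer determine injections, and the graphical model of \cite{source} is lost. This paper studies what can still be learned, and from which statistics.

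\subsection{Prior Work}
The tutorial \cite{tutorial} surveys the field. When all buses are observed, second moments of magnitudes identify a single-phase tree under a sign condition on the loads \cite{partII}. For multi-phase grids, the work in \cite{source} was followed by a mutual information method \cite{liao} and by the joint phase and topology guarantee of Bariya, Deka and von Meier \cite{bariya}. The latter observes every bus and assumes uncorrelated current injections, with equal variances for phase recovery. Hidden buses that are not adjacent to each other are allowed in \cite{missing}.

The closest guarantees for leaf measurements are those of Park, Deka, Backhaus and Chertkov \cite{park}. They concern balanced grids. They need either active and reactive power samples at every observed leaf, or injection statistics and the impedances of all candidate lines. Multi-phase methods with hidden buses estimate sensitivities from customer load data \cite{fang} or start from the reduced admittance matrix \cite{low}. Probing \cite{probing} controls the leaf injections. Regression on substation data \cite{short} and fitted latent tree models \cite{latent} are also used. We know of no earlier recovery guarantee from leaf magnitudes without information on the leaf injections, even for one phase.

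Several of our tools are borrowed. Identifying linear relations through cumulants goes back to Geary \cite{geary}, and eliminating independent sources by differentiation is the Darmois--Skitovich method \cite{klr}. Describing a union of subspaces by vanishing polynomials is the idea of generalized principal component analysis \cite{gpca}. Cumulants of path delays have been used to detect shared links in communication networks \cite{mobius}. Our sample lower bounds use moment matching as in \cite{mra}.

\subsection{Contribution}
We show that two magnitudes on a common phase and the feeder-head power satisfy a cubic equation whenever a single load acts, wherever that load is. The coefficients of the equation contain the impedance shared by the two meters. Cumulants test the equation while all loads act at once. This gives an algorithm for phases, topology and impedances (Theorem~\ref{main}). As in \cite{source}, the size of each test is independent of the grid. If all non-Gaussian loads are metered, the algorithm recovers the whole customer-to-customer impedance matrix, which is what voltage and current phasors at every customer would provide. Given the substation impedance and single-phase loads, three magnitudes can replace the feeder-head power, so that no power is measured anywhere (Theorem~\ref{ext}).

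We also prove converses. Gaussian loads are not sufficient (Theorem~\ref{gauss}). The recovered tree, the moment orders for topology and impedances, and the exponents of the noise level cannot be improved in general (Theorem~\ref{limits}).

Section~\ref{sec:model} describes the grid and the measurements. Section~\ref{sec:cum} derives the cubic identity. Section~\ref{sec:learn} presents the algorithm and Section~\ref{sec:limits} its limits. The theorems are proved in the supplementary material.

\section{Distribution Grid: Structure \& Measurements}\label{sec:model}
\subsection{Structure}
\textbf{Radial Structure}: The feeder is a tree rooted at an ideal balanced source. One line leaves the root; it may represent the substation impedance. Phases are denoted by $\alpha,\beta\in\mathbb Z_3$. Each line carries a subset of the phases of the line above it and has a symmetric impedance matrix indexed by that subset. Shunts are neglected. Let $Z_v^{\alpha\beta}$ be the sum of the $(\alpha,\beta)$ entries on the path from the root to bus $v$. Let $v\wedge k$ be the lowest common ancestor of $v$ and $k$.

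\textbf{Meters}: A set $\mathcal L$ of $n$ leaves is metered. Leaf $a\in\mathcal L$ has a single-phase load and a voltmeter, both on an unknown phase $\phi(a)$. A phase that has a meter has at least two. Every other bus may carry an unmetered load on any of its phases. For meters $a,c$ put
\[
Z_{ac}=Z_{a\wedge c}^{\phi(a)\phi(c)}.
\]
For $a\ne b$, the \emph{branch} $B_{ab}$ is the subtree that contains $a$ and is rooted at a child of $a\wedge b$.

\textbf{Assumption 1}: All entries of the line impedance matrices have real part at least $r>0$. They lie in a known closed convex sector $S\subset\C$ with apex $0$ and opening at most $2\pi/3-\theta$, where $0<\theta\le\pi/2$. Units are such that $|Z_v^{\alpha\beta}|\le1$.

For resistive and inductive self and mutual impedances, one can take the first quadrant and $\theta=\pi/6$. Lines need not be transposed, diagonally dominant or generic. We write $\rho=r\sin\theta$.

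\textbf{Reduced Tree}: Keep the paths from the root to the meters and suppress the buses of degree two. The remaining buses, other than the root and the meters, are \emph{junctions}. Let $\mathcal L_v$ be the set of meters at or below $v$, called its \emph{cluster}. An edge from a junction $v$ to a child junction $w$ is \emph{silent} if no phase occurs in both $\mathcal L_w$ and $\mathcal L_v\setminus\mathcal L_w$. This happens, for example, where a line splits into three laterals on different phases. The tree $\mathcal T^*$ is obtained by contracting the silent edges. A single-phase feeder has none.

\subsection{Power Flow Models}
\textbf{Notations}: Put $\omega=e^{2\pi\ii/3}$. For complex scalars or vectors, $g\cdot s=\re\sum_\beta g^\beta\overline{s^\beta}$ is the real inner product. The symbols $C$ and $c_0$ denote large and small positive constants, absolute unless stated otherwise.

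\textbf{Three-Phase AC Power Flow}: If bus $k$ consumes complex power $s_k^\beta$ on phase $\beta$, the voltages satisfy
\begin{equation}\label{ac}
V_v^\alpha=\omega^\alpha-\sum_{k,\beta}Z_{v\wedge k}^{\alpha\beta}\,\overline{s_k^\beta/V_k^\beta}.
\end{equation}
The readings are the drops $x_a=1-|V_a^{\phi(a)}|$ and the per-phase power $y\in\C^3$ leaving the root.

\textbf{Linear Model}: Let $G_v^\alpha\in\C^3$ have components $\omega^{\beta-\alpha}Z_v^{\alpha\beta}$, with zeros for absent phases. The first-order part of (\ref{ac}) is the linear three-phase model of \cite{source,ganlow}:
\begin{equation}\label{lin}
x_a=\sum_kG_{a\wedge k}^{\phi(a)}\cdot s_k,\qquad y=\sum_ks_k .
\end{equation}
Write $A_ks_k$ for the contribution of load $k$ to (\ref{lin}). We observe independent time-aligned snapshots of
\begin{equation}\label{obs}
W=(x,y)=\sum_kA_ks_k+\xi\ \in\mathbb R^{n+6}.
\end{equation}
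The vectors $s_k$ and $\xi$ are mutually independent, and $\xi$ is Gaussian with arbitrary unknown mean and covariance. By linearity, $\xi$ covers meter noise, Gaussian variation of the source voltage, and Gaussian load components with any correlation across buses.

\section{Cumulants from Power Flows}\label{sec:cum}
A \emph{form} is a real homogeneous polynomial. The restriction of a form $f(x,y)$ to load $k$ is $f|_k(s)=f(A_ks)$, where $s$ ranges over all complex powers on the phases of that load. We use the cubic forms
\begin{equation}\label{cubic}
f_{abc}^{g,g'}=(x_a-x_b)(x_a-g\cdot y)(x_c-g'\cdot y).
\end{equation}

Let $a\ne b$ be meters on phase $\alpha$, and let $c\notin B_{ab}$ be any meter, possibly $b$. A load $k$ lies in one of three regions. Outside $B_{ab}\cup B_{ba}$ we have $a\wedge k=b\wedge k$, so the load contributes equally to $x_a$ and $x_b$. In $B_{ba}$ we have $a\wedge k=a\wedge b$. In $B_{ab}$ we have $c\wedge k=c\wedge a$. With the following parameters, each region therefore makes one factor of (\ref{cubic}) vanish.

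\begin{lemma}\label{identity}
If $\phi(a)=\phi(b)=\alpha$ and $c\notin B_{ab}$, then $f_{abc}^{g,g'}$ with $g=G^\alpha_{a\wedge b}$ and $g'=G^{\phi(c)}_{a\wedge c}$ restricts to zero on every load.
\end{lemma}

The identity fails for the readings themselves, because many loads act together. Cumulants restore it. For a form $F$ of degree $q$, obtain $\cum F$ by replacing each monomial $W_{i_1}\cdots W_{i_q}$ with the joint cumulant of these variables. Define $\cum{\cdot}_k$ in the same way from $s_k$. Cumulants are multilinear, add over independent summands, and vanish for Gaussians beyond order two. Hence
\begin{equation}\label{add}
\cum F=\sum_k\cum{F|_k}_k\qquad(q\ge3).
\end{equation}

\textbf{Assumption 2 (in degree $j\ge2$)}: Every load has $\cum{f^2}_k\ge0$ for all forms $f$ of degree $j$. For some $\lambda>0$, every metered load has $\cum{f^2}_k\ge\lambda^2\max_{|s|=1}f(s)^2$.

This describes loads driven by random switching. Let $s_k$ be the change of a load over a sampling interval in which switching events arrive as a Poisson process. Then $\cum{f^2}_k=\int f^2d\nu_k$, where $\nu_k$ is the intensity measure of the jumps. Nonnegativity is automatic. A suitable $\lambda$ exists unless the jumps of a metered customer are confined to $j$ lines through the origin. For $j=3$, four appliance power factors suffice. The same holds for all infinitely divisible laws with finite moments. A metered load with constant power factor is excluded.

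Let $f$ be a product of $j$ linear forms. At a meter $k$ they restrict to $u_1\cdot s,\dots,u_j\cdot s$ with $u_i\in\C$. Put $\pi_k(f)=|u_1\cdots u_j|$. The $j$th Fourier coefficient of $t\mapsto f|_k(e^{\ii t})$ has modulus $2^{-j}\pi_k(f)$, and so the maximum of $|f|_k|$ on the unit circle is at least this large. With (\ref{add}) we obtain the next lemma.

\begin{lemma}\label{product}
Under Assumption 2 in degree $j$, a product $f$ of $j$ linear forms satisfies
\[
\cum{f^2}\ge4^{-j}\lambda^2\sum_{k\in\mathcal L}\pi_k(f)^2 .
\]
If $f$ restricts to zero on every load, then $\cum{f^2}=0$.
\end{lemma}

\subsection{The Gaussian Case}
With phasors at all buses, Gaussian loads are the easiest case \cite{source}. Here they can make the problem unsolvable.

\begin{theorem}\label{gauss}
For every $t\ge1$ there are $2^t$ single-phase feeders on the same $3t$ meters, with distinct labeled trees $\mathcal T^*$, whose readings have the same distribution. They satisfy Assumption~1 and have $\xi=0$. All their loads are metered, independent, nondegenerate Gaussians.
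\end{theorem}

\section{Phase and Topology Learning using Voltage Cumulants}\label{sec:learn}
Fix an accuracy $0<\delta\le\rho/8$ and put $\tau=\lambda\rho^2\delta/16$. Every $G_v^\alpha$ lies in the known set
\[
K_\alpha=\{g\in\C^3:\ g^\beta\in\omega^{\beta-\alpha}S,\ |g^\beta|\le1\ \text{for all }\beta\}.
\]
When Assumption 2 is used in degree $j$, let $M$ bound the $L^{4j}$ norm of each centered coordinate of $W$. The bounds $r,\theta,\lambda,M$ are known. Algorithm~1 searches a finite net of each $K_\alpha$ with mesh $\min(\delta,c_0\tau^2/M^6)$. A cubic $f$ with parameters in these nets is \emph{accepted} if the estimate of $\cum{f^2}$ is at most $\tau^2/2$. The estimator is given in Lemma~\ref{estimate}.

\begin{algorithm}
\caption{Phase and Topology Learning}
\textbf{Input:} Estimated sixth cumulants of $(x,y)$\\
\textbf{Output:} Phases, shared impedances, tree
\begin{algorithmic}[1]
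\ForAll{pairs $a\ne b$ and phases $\alpha$}
\If{$f_{abb}^{g,g}$ is accepted for some $g\in K_\alpha$}
\State Assign $a$ and $b$ to phase $\alpha$
\State $\hat Z_{ab}\gets g^\alpha$ for such a $g$ with least $\re g^\alpha$
\EndIf
\EndFor
\ForAll{distinct $a,b,c$ with $a,b$ on one phase $\alpha$}
\State Seek $(g,g')\in K_\alpha\times K_{\phi(c)}$ with $|g^\alpha-\hat Z_{ab}|\le2\delta$ and $f_{abc}^{g,g'}$ accepted
\State $R_{abc}\gets\re(\omega^{\phi(c)-\alpha}g'^{\alpha})$ if found, else $+\infty$
\EndFor
\ForAll{ordered pairs $a\ne b$ on one phase}
\State $\mathcal C_{ab}\gets\{a\}\cup\{c\ne a,b: R_{abc}>R_{bac}+r/2\}$
\EndFor
\State Return the tree whose clusters are $\mathcal L$, the singletons and the sets $\mathcal C_{ab}$
\end{algorithmic}
\end{algorithm}

\textbf{Execution}: The first loop tests whether two meters are both on phase $\alpha$ and finds their shared impedance. The next two loops decide whether a third meter, on any phase, lies in the branch $B_{ab}$. There are $O(n^3)$ tests, each on at most three meters and the feeder head.

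\begin{theorem}\label{main}
Suppose that Assumption 1 holds, and Assumption 2 holds in degree $3$. Let $0<\eta<1$. From
\begin{equation}\label{samples}
m\ge C\,M^{12}\lambda^{-4}\rho^{-8}\delta^{-4}\log(n/\eta)
\end{equation}
snapshots, the following hold with probability at least $1-\eta$.
\begin{enumerate}
\item Algorithm 1 finds every phase $\phi(a)$, and $|\hat Z_{ab}-Z_{ab}|\le\delta$ for all $a\ne b$ on a common phase.
\item It returns $\mathcal T^*$.
\item If all the loads $s_k$ are metered, the same cumulants give every entry of $(Z_{ac})_{a,c\in\mathcal L}$ to within $CM^3\sqrt\delta/(\lambda r)$.
\end{enumerate}
The running time is polynomial in $n$, $m$, $M^3/\lambda$ and $1/\delta$. The conclusions persist if every recorded number is altered arbitrarily by at most $c_0\tau^2/M^5$.
\end{theorem}

For $N$ loads with uniformly bounded twelfth moments, and coordinates of $\xi$ with variance at most $\sigma^2$, Rosenthal's inequality gives $M=O(\sqrt N+\sigma)$. Thus (\ref{samples}) is polynomial in the size of the grid and in $1/\lambda$, $1/\rho$, $1/\delta$.

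If the phases are known, fourth cumulants already give a test on the quartet formed by three meters and the feeder head.

\begin{theorem}\label{quartet}
Suppose that Assumption 1 holds, and Assumption 2 holds in degree $2$. For distinct meters with $\phi(a)=\phi(b)$, let
\[
Q_{abc}=\min_{g\in K_{\phi(c)}}\cum{(x_a-x_b)^2(x_c-g\cdot y)^2}.
\]
Then $Q_{abc}=0$ if $c\wedge a=c\wedge b$, and $Q_{abc}\ge\lambda^2r^4/32$ otherwise. Given the phases, the tree spanned by the meters of each phase is recovered in polynomial time, with probability at least $1-\eta$, from $CM^8\lambda^{-4}r^{-8}\log(n/\eta)$ snapshots.
\end{theorem}

The next theorem relaxes three features of the model in turn.

\begin{theorem}\label{ext}
Suppose that Assumption 1 holds.
\begin{enumerate}
\item \emph{(No power measurement.)} Let all loads be single-phase and satisfy Assumption 2 in degree $5$. Let the first line be three-phase with known impedance, and let $h\in\mathbb R^3$ be the magnitude drops at its lower end. Suppose that loads on the three phases move $h$ in three distinct planes. This holds if that line is transposed, with unequal self and mutual impedances. Then the phases, $\mathcal T^*$ and the impedances in Theorem~\ref{main} can be learned from $(x,h)$ alone in polynomial time and samples, with constants depending on the first line.
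\item \emph{(General distributions.)} Drop Assumption 2 and all moment conditions. Suppose that for each metered load, no finite product of nonzero directional derivatives annihilates its log-characteristic function near the origin. Then the law of $W$ determines the phases, $\mathcal T^*$, and $Z_{ab}$ for all $a\neq b$ on a common phase. Unmetered loads may have any laws.
\item \emph{(AC power flow at light load.)} Scale the loads and $\xi$ in Theorem~\ref{main} by $\varepsilon$, and generate the readings by the solution of (\ref{ac}) near the nominal voltages. Outside the failure event of that theorem, its conclusions hold whenever the sum of the moduli of all per-phase loads is at most $\varepsilon P$ in every snapshot and
\[
\varepsilon\le\min\{1/(8P),\ c_0\tau^2/(M^5P^2)\}.
\]
Here $\tau$ and $M$ are the values before scaling.
\end{enumerate}
\end{theorem}

\section{Limits of Learning}\label{sec:limits}
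The first statement below explains the contraction in $\mathcal T^*$. The others show that Theorems \ref{quartet} and \ref{main} use the lowest possible orders for topology and for impedances.

\begin{theorem}\label{limits}
\leavevmode
\begin{enumerate}
\item If all loads are metered, some feeder with tree $\mathcal T^*$ has the same AC voltage and current phasors as the true feeder, at the meters and the root, for every loading.
\item There are two single-phase feeders with different trees $\mathcal T^*$ whose readings have equal moments through order three.
\item There are two single-phase feeders with different values of $Z_{ab}$ whose readings have equal moments through order five.
\end{enumerate}
The feeders in 2) and 3) have bounded loads and satisfy Assumption 1, and Assumption 2 in degrees $2$ and $3$. With $\xi\sim\mathcal N(0,\sigma^2I)$ and $\sigma\to\infty$, telling the two apart with success probability $2/3$ requires $\Omega(\sigma^8)$ snapshots in 2) and $\Omega(\sigma^{12})$ in 3).
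\end{theorem}

For a fixed feeder $M=O(\sigma)$, so these rates match the upper bounds.

\section{Conclusion}
Under switching loads, end-user voltage magnitudes and a feeder-head measurement determine the phases, the hidden junctions and the shared impedances of an unbalanced feeder. Covariances do not.

The results are theoretical. The sample bounds are polynomial but large, and we have shown optimality only in the noise level. The AC guarantee requires a loading that decreases polynomially with the size of the grid. A guarantee at fixed loading, and one for metered loads with constant power factor, remain open.

\section{Supplementary Material}
\subsection{Estimation of Cumulants}
\begin{lemma}\label{estimate}
Let $q\in\{4,6,10\}$, let the centered coordinates of $W$ have $L^{2q}$ norm at most $M$, and let $0<\Delta\le M^q$. From $CM^{2q}\Delta^{-2}\log(n/\eta)$ snapshots, all cumulants of order $q$ can be estimated within $\Delta$ with probability at least $1-\eta$. This remains true if each recorded number is altered by at most $c_0\Delta/M^{q-1}$.
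\end{lemma}
\begin{proof}
Split the data into blocks of size $t=\lceil CM^{2q}/\Delta^2\rceil$. Compute the cumulants of the empirical law of each block, and take entrywise medians. These statistics are shift invariant, so assume $\E W=0$.

Fix $q$ indices. Their cumulant is a fixed polynomial in the moments of the subproducts, each term having total order $q$. By the inequalities of Chebyshev and Markov, a block has the following two properties with probability at least $3/4$. Each of these empirical moments, of order $i$, is within $O(M^i/\sqrt t)$ of its mean. The empirical $L^q$ norms of the chosen coordinates are $O(M)$.

On such a block the cumulant has error $O(M^q/\sqrt t)\le\Delta/2$. By H\"older's inequality, alterations of size $\zeta\le M$ change a moment of order $i$ by $O(\zeta M^{i-1})$. They therefore change the cumulant by $O(\zeta M^{q-1})\le\Delta/2$. Hoeffding's inequality for the number of such blocks, and a union bound over the index tuples, finish the proof.
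\end{proof}

\subsection{Proof of Theorem \ref{gauss}}
Take three meters $a,b,c$. The first line has impedance $7+5\ii$ and ends at $v$. From $v$, a line $41+43\ii$ leads to $c$ and a line $6+6\ii$ leads to $w$. From $w$, lines $3+9\ii$ and $1+11\ii$ lead to $a$ and $b$. (Dividing all impedances by a common constant gives the normalization of Assumption 1.) Let
\[
s_k=\tfrac{1+\ii}{12}P_k+\tfrac{1-\ii}{2}Q_k ,
\]
with independent centered real Gaussians, all of variance $1$ except $\var P_c=3/7$. Then (\ref{lin}) reads
\begin{align*}
x_a&=3P_a+2P_b+P_c-2Q_a+Q_b+Q_c,\\
x_b&=2P_a+3P_b+P_c+Q_a-4Q_b+Q_c,\\
x_c&=P_a+P_b+8P_c+Q_a+Q_b,
\end{align*}
and $y$ is equivalent to the independent pair $P=\sum P_k$, $Q=\sum Q_k$. Direct computation gives
\begin{gather*}
\var x_b=\var x_c=220/7,\\
\cov(x_a,x_b)=\cov(x_a,x_c)=52/7,\\
\cov(x_b,P)=\cov(x_c,P)=38/7,\\
\cov\big((x_a,x_b,x_c),Q\big)=(0,-2,2).
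\end{gather*}
Hence $(x_a,x_b,x_c,P,Q)$ and $(x_a,x_c,x_b,P,-Q)$ have the same law.

Build a second feeder by exchanging the real and imaginary parts of every impedance and load, and exchanging the names $b$ and $c$. The first operation preserves each product $Z\cdot s$ and changes the sign of $Q$. The second feeder thus has the same law of readings, although the sibling of $a$ is now $c$.

Finally, attach $t$ independent copies below a common first line, choosing either version for each copy. The readings are a fixed linear function of the readings of the separate copies. All $2^t$ choices give the same law.\hfill$\square$

\subsection{Proof of Theorem \ref{main}}
\textbf{Accepted cubics}: The coefficients of the forms $f^2$ that we test are bounded by an absolute constant. Also $\lambda^2\le\cum{(\re y^\alpha)^6}\le CM^6$ for a metered phase $\alpha$. We may therefore apply Lemma~\ref{estimate} with $q=6$ and $\Delta=c_0\tau^2$. This gives (\ref{samples}) and the tolerance to alterations. From now on assume that all cumulant estimates are within $\Delta$, so that every estimate of $\cum{f^2}$ is within $\tau^2/4$. Acceptance then has two properties.

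\emph{(P1) If a cubic of a tested family restricts to zero on every load, a cubic of that family with parameters within $\delta$ is accepted.} Indeed, $\cum{f^2}$ vanishes at the given parameters and is $CM^6$-Lipschitz in them. It is at most $\tau^2/4$ at a nearest net point.

\emph{(P2) An accepted cubic has $\pi_k(f)\le\rho^2\delta/2$ at every meter $k$.} Indeed, $\cum{f^2}\le\tau^2$, and Lemma~\ref{product} gives $\pi_k(f)\le8\tau/\lambda$.

Parts 1) and 2) use only these properties and $0\le\delta\le\rho/8$. For meters $a,k$ put $H_{ak}=\omega^{\phi(k)-\phi(a)}Z_{ak}$, so that $x_a|_k=H_{ak}\cdot s$. Since all paths share the first line, $|H_{ak}|\ge r$. The sectors $S,\omega S,\omega^2S$ are separated by angles of at least $\theta$. Consequently:

\emph{$(\ast)$ A point of modulus at least $r$ in one of these sectors is at distance at least $\rho$ from the other two.}

\textbf{Phases}: Suppose $f_{abb}^{g,g}$ is accepted with $g\in K_\alpha$. At a meter $k$ its factors have coefficients
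\[
u_1=H_{ak}-H_{bk},\quad u_2=H_{ak}-g^{\phi(k)},\quad u_3=H_{bk}-g^{\phi(k)}.
\]

Suppose that neither $a$ nor $b$ is on phase $\alpha$, and take $k=a$. By $(\ast)$, $|u_2|,|u_3|\ge\rho$. Also $|u_1|\ge\rho$: this follows from $(\ast)$ if $\phi(a)\ne\phi(b)$, and from $\re(Z_{aa}-Z_{ab})\ge r$ otherwise. Then $\pi_a(f)\ge\rho^3$, contrary to (P2).

Suppose that exactly one of them, say $a$, is on phase $\alpha$. For every meter $k$ on that phase, $(\ast)$ gives $|u_1|,|u_3|\ge\rho$. By (P2), $|Z_{ak}-g^\alpha|\le\delta/2$. Apply this to $k=a$ and to a second meter $a'$ on phase $\alpha$. We obtain $r\le|Z_{aa}-Z_{aa'}|\le\delta$, a contradiction.

Both meters are therefore on phase $\alpha$. Conversely, if both are, Lemma~\ref{identity} with $c=b$ and (P1) give an accepted $g$ with $|g^\alpha-Z_{ab}|\le\delta$. Every meter has a partner on its phase, so all phases are found.

\textbf{Shared impedances}: Let $a,b$ be on phase $\alpha$, let $g$ be accepted, and take $k=a$. Then $|u_2-u_3|=|u_1|\ge r$, so one of $|u_2|,|u_3|$ is at least $r/2$. By (P2) the other is at most $\delta$. Thus $g^\alpha$ is within $\delta$ of $Z_{ab}$ or of $Z_{aa}$. The first possibility occurs for some accepted $g$, and $\re Z_{aa}-\re Z_{ab}\ge r>2\delta$. Minimizing $\re g^\alpha$ therefore selects a point within $\delta$ of $Z_{ab}$. This proves 1).

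\textbf{Branches}: Suppose the second loop finds $(g,g')$. Then $|g^\alpha-Z_{ab}|\le3\delta$. At meter $a$, the factors of $f_{abc}^{g,g'}$ satisfy
\begin{gather*}
|u_1|\ge r,\qquad |u_2|=|Z_{aa}-g^\alpha|\ge r/2,\\
u_3=H_{ca}-g'^{\alpha}.
\end{gather*}
By (P2), $|u_3|\le\delta$. Hence
\begin{equation}\label{R}
R_{abc}<\infty\ \Longrightarrow\ |R_{abc}-\re Z_{ca}|\le\delta .
\end{equation}
By Lemma~\ref{identity} and (P1), $R_{abc}$ is finite whenever $c\notin B_{ab}$.

If $c\in B_{ab}$, then $c\notin B_{ba}$, so $R_{bac}$ is finite. The line entering $B_{ab}$ carries both $\alpha$ and $\phi(c)$, so $\re Z_{ca}\ge\re Z_{cb}+r$. By (\ref{R}), $R_{abc}-R_{bac}\ge r-2\delta>r/2$, whether or not $R_{abc}$ is finite.

If $c\notin B_{ab}$, then $R_{abc}$ is finite, and $c\wedge a$ is equal to or above $c\wedge b$. Thus $\re Z_{ca}\le\re Z_{cb}$, and (\ref{R}) gives $R_{abc}\le R_{bac}+2\delta$.

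It follows that $\mathcal C_{ab}=\mathcal L\cap B_{ab}$. Such a set is a singleton or the cluster just below a non-silent edge between junctions. By the definition of a silent edge, every cluster of the latter kind arises from some pair $a,b$ on one phase. A rooted tree is determined by its clusters, which proves 2).

\textbf{The full matrix}: Suppose all loads are metered. Fix $a$ on phase $\alpha$, and choose $b\ne a$ on that phase to maximize $\re\hat Z_{ab}$. Since $2\delta<r$, the junction $a\wedge b$ is as low as possible. So $a$ is the only meter of phase $\alpha$ in $B_{ab}$. For any meter $c$, including $c=a$, and for $u\in\C$, put
\[
J(u)=\cum{(x_a-x_b)(x_a-Z_{ab}\cdot y^\alpha)\,|y^\alpha|^2(x_c-u\cdot y^\alpha)^2}.
\]
Loads on other phases have $y^\alpha=0$. On the loads $k\neq a$ of phase $\alpha$, one of the first two factors vanishes. With $z=Z_{aa}-Z_{ab}$, equation (\ref{add}) gives
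\[
J(u)=\cum{(z\cdot s)^2|s|^2((H_{ca}-u)\cdot s)^2}_a .
\]
Thus $J(H_{ca})=0$. Writing $|s|^2$ as a sum of two squares and arguing as in Lemma~\ref{product} gives $J(u)\ge\lambda^2r^2|H_{ca}-u|^2/32$.

Using $\hat Z_{ab}$ and the estimated cumulants changes $J$ on the unit disc by $O(M^6\delta+\Delta)=O(M^6\delta)$. A minimizer of the estimated quadratic over the disc is therefore within $CM^3\sqrt\delta/(\lambda r)$ of $H_{ca}$. Since the phases are known, this proves 3).

\textbf{Complexity}: Each of the $O(n^3)$ tests uses cumulants of at most nine real variables and searches a net in at most twelve real dimensions. The net size is polynomial in $1/\delta$ and $M^3/\tau$, and $1/\rho\le1/\delta$.\hfill$\square$

\subsection{Proof of Theorem \ref{quartet}}
If $c\wedge a=c\wedge b$, then $c\wedge k=c\wedge a$ for all $k\in B_{ab}\cup B_{ba}$. On all other loads $x_a-x_b$ vanishes. The choice $g=G^{\phi(c)}_{c\wedge a}$ gives $Q_{abc}=0$.

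Otherwise $|H_{ca}-H_{cb}|\ge r$. Keep only the terms $k=a,b$ in Lemma~\ref{product}. With $\alpha=\phi(a)$, the value at any $g$ is at least
\[
\frac{\lambda^2r^2}{16}\big(|H_{ca}-g^\alpha|^2+|H_{cb}-g^\alpha|^2\big)\ge\frac{\lambda^2r^4}{32}.
\]
Lemma~\ref{estimate} with $q=4$ and $\Delta=c_0\lambda^2r^4$, followed by minimization over a net, distinguishes the two cases. For three meters on one phase, $c\in B_{ab}$ if and only if $Q_{acb}=0$ and $Q_{abc}>0$. This gives all clusters of that phase.\hfill$\square$

\subsection{Proof of Theorem \ref{ext}}
\textbf{1)} Let $v$ be the lower end of the first line. A load $s$ on phase $\beta$ contributes $(\omega^{\beta-\alpha}Z_v^{\alpha\beta})\cdot s$ to $h^\alpha$. The three coefficients are nonzero and lie in three different sectors, so they span $\C$ over $\mathbb R$. The map $s\mapsto h$ is thus injective onto a known plane. Let $n_\beta$ be a unit normal of this plane. Choose a linear map $Y_\beta:\mathbb R^3\to\C^3$ such that $Y_\beta h=y$ on loads of phase $\beta$.

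For a transposed line, the three planes are cyclic shifts of one another. If two coincide, all do, and their normal is parallel to $(1,1,1)$. But $\sum_\alpha h^\alpha=(z_{\rm self}-z_{\rm mutual})\cdot s$ is not identically zero. The planes are therefore distinct in that case.

Put $\psi_\beta(h)=\prod_{\gamma\ne\beta}(n_\gamma\cdot h)$. It vanishes on loads of the other two phases. On phase $\beta$ it is a product of two nonzero linear forms. For a sextic form $F$, equation (\ref{add}) gives
\[
\sum_\beta\cum{\psi_\beta(h)^2F(x,Y_\beta h)}=\sum_k\cum{(\psi_{\phi(k)}^2F)|_k}_k ,
\]
where $\phi(k)$ is the phase of load $k$. The left side uses only tenth cumulants of $(x,h)$. Use it in place of $\cum F$.

For a product $f$ of three linear forms, Lemma~\ref{product} with $j=5$ shows that its value at $F=f^2$ is at least $\kappa\lambda^2\sum_{k\in\mathcal L}\pi_k(f)^2$. Here $\kappa>0$ depends only on the first line. A load on which $F$ vanishes contributes nothing. The proof of Theorem~\ref{main} therefore applies, with $\tau$ multiplied by a constant, $q=10$ in Lemma~\ref{estimate}, and $M^{10}$ in place of $M^6$.

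\textbf{2)} Near the origin, the log-characteristic function of $W$ is $\Lambda(t)=\sum_k\Lambda_k(A_k^{\top}t)$ plus a polynomial of degree at most two. Derivatives are taken in the sense of distributions. Each $A_k^\top$ is surjective, and for any form $f$,
\[
f(\partial)\,[\Lambda_k(A_k^\top t)]=(f|_k(\partial)\Lambda_k)(A_k^\top t).
\]
Let the parameters range over all of $K_\alpha$, and accept a cubic $f$ if $f(\partial)\Lambda=0$ near the origin. Then (P1) holds with $\delta=0$.

Fix a meter $a$ on phase $\alpha$. For each load $k\ne a$, the linear form $\ell_k=x_a-G^\alpha_{a\wedge k}\cdot y$ vanishes on load $k$. On load $a$ it equals $(Z_{aa}-Z^{\alpha\alpha}_{a\wedge k})\cdot s$, which is nonzero. If $f$ is accepted, applying $\prod_{k\ne a}\ell_k(\partial)$ gives
\[
\Big(f|_a\prod_{k\ne a}\ell_k|_a\Big)(\partial)\,\Lambda_a=0
\]
near the origin. By hypothesis $\pi_a(f)=0$, which is (P2) with $\delta=0$. The proofs of parts 1) and 2) of Theorem~\ref{main} now apply.

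\textbf{3)} We use the fixed-point argument of \cite{bz}. Let the total load be at most $p=\varepsilon P\le1/8$. On the set $|V_v^\alpha-\omega^\alpha|\le2p$, all moduli are at least $3/4$. The right side of (\ref{ac}) maps this set into itself with Lipschitz constant at most $16p/9<1$. So the set contains a unique solution.

At that solution $|1/V_k^\beta-\omega^{-\beta}|\le8p/3$. Hence the voltages, and $y^\alpha=\sum_ks_k^\alpha\omega^\alpha/V_k^\alpha$, are within $8p^2/3$ of their linearizations. For $|u|\le2p$ we have $0\le|1-u|-(1-\re u)\le8p^2/3$. Every reading is therefore within $6p^2$ of (\ref{lin}). After division by $\varepsilon$, the error is at most $6\varepsilon P^2$, which Theorem~\ref{main} tolerates.\hfill$\square$

\subsection{Proof of Theorem \ref{limits}}
\textbf{1)} Delete the conductors that feed no meter, and merge lines in series. Let $(v,w)$ be silent and let $\Phi$ be the set of phases in $\mathcal L_w$. Contract this edge and add its impedance matrix to the $\Phi\times\Phi$ block of the line above $v$.

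For $a,c\in\mathcal L_w$, the entry $Z_{ac}$ keeps the same summands. If both meters are in $\mathcal L_v$ and one is outside $\mathcal L_w$, its phase is outside $\Phi$, so the modified block is not used. If one is outside $\mathcal L_v$, neither line is on the common path. Thus $(Z_{ac})$ is unchanged. Each other edge between junctions stays silent or non-silent, so repeating the step leads to $\mathcal T^*$. The equations (\ref{ac}) at the meters involve only $(Z_{ac})$, and the root currents are sums of the meter currents.

\textbf{2)} Let $\mu$ be the law that is uniform on the unit disc with probability $p$ and zero otherwise. Its cumulants are $p$ times the moments of the uniform law, plus $O(p^2)$. For a small fixed $p$, it satisfies the strict inequality of Assumption 2 in degrees $2$ and $3$. So do its invertible linear images.

In the two three-meter feeders of Theorem~\ref{gauss}, replace each Gaussian load by a linear image of $\mu$ with the same covariance. The second moments of the readings still agree, and all odd moments vanish.

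\textbf{3)} Take a path from the root through $v_1,\dots,v_5$ to $w$. Attach meters $a,b$ to $w$ by lines with the same impedance $z$. All line impedances lie in the open first quadrant. Place independent loads with law $\mu$ at $v_1,\dots,v_5,a,b$. Use the coordinates $\bar x=(x_a+x_b)/2$, $d=x_a-x_b$ and $y$. The load at $v_i$ contributes $(Z_{v_i}\cdot s,\,0,\,s)$. The loads at $a$ and $b$ contribute
\[
\big((Z_w+z/2)\cdot s,\ \pm z\cdot s,\ s\big).
\]

Let $\kappa$ be the cumulant functional of $\mu$ on forms of degrees two and four. The set of $z'$ with
\begin{equation}\label{ellipse}
\kappa\big((z\cdot s)^2(z'\cdot s)^2\big)=\kappa\big((z\cdot s)^4\big)
\end{equation}
is an ellipse through $z$. Choose $z'\ne z$ on it, close to $z$. In the second feeder use $z'$ for both service lines, and adjust the line above $w$ to keep $Z_w+z/2$ fixed. This changes $Z_{ab}=Z_w$ by $(z-z')/2$.

Give the loads at $a$ and $b$ a common cumulant functional $\kappa'$ with
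\[
\kappa'\big((z'\cdot s)^2F\big)=\kappa\big((z\cdot s)^2F\big)
\]
for all forms $F$ of degree zero or two. Multiplication by $(z'\cdot s)^2$ is injective and continuous in $z'$, so we can arrange that $\kappa'\to\kappa$ as $z'\to z$. Now compare the cumulants of orders two and four. Those containing $d$ exactly twice are preserved. Taking $F=(z'\cdot s)^2$ and using (\ref{ellipse}) shows that $\cum{d^4}$ is preserved. Those containing $d$ an odd number of times vanish in both feeders.

The cumulants of $(\bar x,y)\in\mathbb R^3$ have changed by an amount that tends to zero with $z'-z$. The five planes $\bar x=Z_{v_i}\cdot y$ are distinct, so no nonzero form of degree at most four vanishes on all of them. Restriction of forms to these planes is therefore injective, and its transpose is surjective. Small changes in the second and fourth cumulants of the five unmetered loads thus cancel the discrepancy.

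It remains to realize the new cumulants. They correspond to small changes in the moments of orders two and four. Add to the density of $\mu$ on the disc an even polynomial of degree at most four, with zero integral, that produces these changes. It exists because the Gram matrix of the monomials is invertible. For $z'$ close to $z$ the density stays positive, and Assumption 2 persists with a slightly smaller $\lambda$. All these laws are symmetric, so the moments of the readings agree through order five.

\textbf{Sample lower bounds}: Let $U,U'$ be the noiseless readings of the two feeders. They are centered, bounded in norm by some $D$, and have equal moments below order $q$, where $q=4$ in 2) and $q=6$ in 3). Let $\gamma,f,f'$ be the densities of $\xi$, $U+\xi$ and $U'+\xi$. Jensen's inequality gives $f\ge e^{-D^2/(2\sigma^2)}\gamma$. Expanding the identity $\int\gamma(w-u)\gamma(w-u')/\gamma(w)\,dw=e^{u\cdot u'/\sigma^2}$ gives
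\[
\int\frac{(f-f')^2}{\gamma}=\sum_{i\ge q}\frac{\|\E U^{\otimes i}-\E U'^{\otimes i}\|^2}{i!\,\sigma^{2i}}\le4\sum_{i\ge q}\frac{(D/\sigma)^{2i}}{i!}.
\]
The $\chi^2$ divergence of one snapshot is therefore $O(\sigma^{-2q})$, and the relative entropy of $m$ snapshots is $O(m\sigma^{-2q})$. By Pinsker's inequality, success probability $2/3$ under both feeders requires $m=\Omega(\sigma^{2q})$.\hfill$\square$

\end{document}
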